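# A Short Proof of Global Convergence for the NPRP⁺ Conjugate Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elementary proof is given of the theorem of Wu, Liu, Xie, and Li that the NPRP⁺ conjugate gradient algorithm with weak Wolfe line search either stops at a stationary point or satisfies $\liminf\|g_k\|=0$. As in their theorem, the level set is assumed bounded and the gradient Lipschitz continuous on it. The proof shows directly that the step sizes have an infinite sum. It needs no Zoutendijk condition, no growth rate for the search directions, and no comparison with the harmonic series.

## 1. Introduction

Let $f:\mathbb{R}^n\to\mathbb{R}$ be continuously differentiable, with gradient $g$. A conjugate gradient (CG) method for the problem $\min\{f(x)\mid x\in\mathbb{R}^n\}$ computes

$$x_{k+1}=x_k+t_kd_k, \tag{1}$$

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2), \tag{2}$$

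where $g_k=g(x_k)$. Of the classical choices of $\beta_k$, the one relevant here is the Fletcher–Reeves (FR) parameter $\beta_k^{\rm FR}=\|g_k\|^2/\|g_{k-1}\|^2$. The step size $t_k>0$ will satisfy the weak Wolfe conditions

$$f(x_k+t_kd_k)-f(x_k)\le\delta t_kg_k^Td_k, \tag{3}$$

$$g(x_k+t_kd_k)^Td_k\ge\sigma g_k^Td_k, \tag{4}$$

with $0<\delta<\sigma<1$.

Convergence proofs for methods of FR type usually derive a contradiction with the condition

$$\sum_{k\ge1}\frac{(g_k^Td_k)^2}{\|d_k\|^2}<\infty \tag{5}$$

of Zoutendijk [1] and Wolfe [2]. Zoutendijk [1] and Powell [3] treated the FR method with exact line search. Al-Baali [4] treated the strong Wolfe line search with $\sigma<1/2$, and Gilbert and Nocedal [5] extended his argument to $|\beta_k|\le\beta_k^{\rm FR}$. The last two proofs rely on the sufficient descent condition

$$-g_k^Td_k\ge c\|g_k\|^2,\qquad c>0, \tag{6}$$

whose role was later examined by Dai et al. [6]. Recently, Lucambio Pérez and Prudente [7] proved convergence for $0\le\beta_k\le\beta_k^{\rm FR}$ under sufficient descent and the weak Wolfe conditions, in the wider setting of vector optimization.

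Wei et al. [8] and Yu et al. [9] obtained (6) for every line search by adding a multiple of $|g_k^Td_{k-1}|$ to the denominator of $\beta_k$. Wu et al. [10] combined their formulas into the NPRP⁺ parameter and proved global convergence under (3)–(4) [10, Theorem 6]. Their proof uses (5), upper and lower bounds on $\|g_k\|$, and a lemma of Dai and Yuan on divergent series.

The aim of this paper is a simpler proof of that theorem. Instead of squaring (2), we take its inner product with $d_k$. The resulting inequality shows that $\sum t_k=\infty$, while (3) gives $\sum t_k\|g_k\|^2<\infty$. Section 2 recalls the formula and derives the two bounds we need. Section 3 contains the proof, and Section 4 compares it with the earlier ones.

## 2. The Formula and Its Property

Fix $0<\mu_1<\mu_2$ and $\lambda\in(0,1)$. The parameter of [10] is

$$\beta_k=\max\left\{0,\ \frac{\lambda\mu_1\|g_k\|^2+(1-\lambda)\mu_1\left(\|g_k\|^2-a_k\right)}{\mu_2|g_k^Td_{k-1}|+\mu_1\|g_{k-1}\|^2}\right\}. \tag{7}$$

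It is printed with $a_k=|g_k^Td_{k-1}|$ in [10, (19)] and with $a_k=|g_k^Tg_{k-1}|$ in [10, (35)]. We allow any $a_k\ge0$, which covers both versions.

**Proposition 1.** *Let $d_k$ be given by (2) and (7), with nonzero gradients. Then*

$$|\beta_k|\le\frac{\|g_k\|^2}{\|g_{k-1}\|^2}\qquad(k\ge2), \tag{8}$$

*and (6) holds for all $k\ge1$ with $c=1-\mu_1/\mu_2$. In particular, $d_k\ne0$.*

*Proof.* The numerator in (7) is at most $\mu_1\|g_k\|^2$, so

$$0\le\beta_k\le\frac{\mu_1\|g_k\|^2}{\mu_2|g_k^Td_{k-1}|+\mu_1\|g_{k-1}\|^2}.$$

This gives both (8) and $\beta_k|g_k^Td_{k-1}|\le(\mu_1/\mu_2)\|g_k\|^2$. Hence $-g_k^Td_k=\|g_k\|^2-\beta_kg_k^Td_{k-1}\ge c\|g_k\|^2$ for $k\ge2$. For $k=1$, (6) follows from $d_1=-g_1$. $\square$

## 3. Global Convergence

The assumptions and the algorithm are those of [10].

**Assumption A.** The set $\Omega=\{x\in\mathbb{R}^n\mid f(x)\le f(x_1)\}$ is bounded.

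**Assumption B.** For some $L>0$, $\|g(x)-g(y)\|\le L\|x-y\|$ whenever $x,y\in\Omega$.

Assumption A makes $\Omega$ compact. We use it only to know that $f$ is bounded below.

**Algorithm 2.**

*Step 0.* Choose $x_1\in\mathbb{R}^n$ and put $k=1$.

*Step 1.* Stop if $g_k=0$. Otherwise form $d_k$ from (2) and (7).

*Step 2.* Choose $t_k>0$ satisfying (3)–(4), and define $x_{k+1}$ by (1).

*Step 3.* Increase $k$ by one and return to Step 1.

**Theorem 3.** *Under Assumptions A and B, either Algorithm 2 stops at a stationary point, or*

$$\sum_{k\ge1}t_k=\infty\qquad\text{and}\qquad\liminf_{k\to\infty}\|g_k\|=0.$$

*Proof.* Suppose that the algorithm does not stop. By (3) and (6), $f(x_k)-f(x_{k+1})\ge\delta c\,t_k\|g_k\|^2$. Thus the iterates stay in $\Omega$ and, since $f$ is bounded below,

$$\sum_{k\ge1}t_k\|g_k\|^2<\infty. \tag{9}$$

It therefore suffices to prove that $\sum t_k=\infty$.

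By (4) and Assumption B, $(1-\sigma)(-g_k^Td_k)\le(g_{k+1}-g_k)^Td_k\le Lt_k\|d_k\|^2$. With $K=L/(1-\sigma)$, this and (6) give

$$c\|g_k\|^2\le-g_k^Td_k\le Kt_k\|d_k\|^2. \tag{10}$$

Put $w_k=\|g_k\|^2/\|d_k\|>0$. Then (10) gives $cw_k^2\le Kt_k\|g_k\|^2$, so $w_k\to0$ by (9).

For $k\ge2$, take the inner product of (2) with $d_k/\|d_k\|^2$. By (10), (8), and the Cauchy–Schwarz inequality,

$$1=\frac{-g_k^Td_k}{\|d_k\|^2}+\beta_k\frac{d_{k-1}^Td_k}{\|d_k\|^2}\le Kt_k+\frac{w_k}{w_{k-1}}. \tag{11}$$

If $\sum t_k$ were finite, we could choose $N$ with $K\sum_{i>N}t_i\le1/2$. For every $k>N$, (11) would then give

$$\frac{w_k}{w_N}\ge\prod_{i=N+1}^k(1-Kt_i)\ge1-K\sum_{i=N+1}^kt_i\ge\frac12,$$

by repeated use of $(1-a)(1-b)\ge1-a-b$ for $a,b\ge0$. This contradicts $w_k\to0$. $\square$

Formula (7) entered the proof only through (6) and (8). The same proof therefore applies to every method (1)–(4) satisfying (6) and (8), provided that $f$ is bounded below and Assumption B holds.

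The proof also covers the remark following Theorem 6 in [10], that the Wolfe search may be replaced by any step size rule for which (5) holds. Put $\tau_k=-g_k^Td_k/\|d_k\|^2$. By (6), $c\tau_k\|g_k\|^2\le(g_k^Td_k)^2/\|d_k\|^2$. Hence (9) and (10) hold with $\tau_k$ in place of $t_k$ and $K=1$, and the rest of the argument gives $\liminf\|g_k\|=0$ for every infinite run.

## 4. Comparison with Earlier Proofs

The shortest earlier route to the theorem that we know is to apply the argument of [4, 5] to formula (7), as follows. First derive (5) from (3) and (10). Next square (2) and bound the cross term by $2\beta_k|g_k^Td_{k-1}|\le2\|g_k\|^2$. For $h_k=\|d_k\|^2/\|g_k\|^4$, this gives

$$h_k\le h_{k-1}+\frac{3}{\|g_k\|^2}. \tag{12}$$

Now assume that $\|g_k\|\ge\epsilon>0$ for all $k$, and sum (12) to get $h_k\le3k/\epsilon^2$. By (6), the $k$th term of (5) is at least $c^2\epsilon^2/(3k)$, and the divergence of the harmonic series gives a contradiction.

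That argument is already short, and our gain over it lies more in the ingredients than in the number of lines. The additive term in (12) has to be estimated, accumulated into a growth rate, and compared with (5). In (11) the corresponding term is absorbed by the line search bound (10), which both proofs need anyway. What remains is the homogeneous inequality $w_k\ge(1-Kt_k)w_{k-1}$. It needs only $w_k\to0$, whereas the classical argument needs $\sum w_k^2<\infty$. It also yields $\sum t_k=\infty$ with no further work.

Table 1 lists what each proof uses. The cross-term lemma and the product in [7] serve its more general vector setting.

**Table 1.** Ingredients of the convergence proofs.

| | Wu et al. [10] | Argument of [4, 5] | [7, Theorem 4.3] | Theorem 3 |
|---|---|---|---|---|
| Zoutendijk condition | yes | yes | yes | no |
| Squared recurrence with a cross term | yes | yes | yes | no |
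| Growth estimate from $\lVert g_k\rVert\ge\epsilon$ | yes | yes | yes | no |
| Upper bound on $\lVert g_k\rVert$ | yes | no | no | no |
| Closing step | Dai–Yuan series lemma | harmonic series | product bound and harmonic series | product bound |

Several parts of our proof are borrowed. The two line search estimates are the ones from which (5) is normally derived [1, 2]. The quantity $w_k=h_k^{-1/2}$ is the classical FR normalization [3–5], and Proposition 1 follows the idea of [8–10]. A convergent product is used to control the search directions in [7, Theorem 4.3], there applied to a squared recurrence. Concluding from $\sum t_k=\infty$ and (9) is standard for gradient methods with diminishing steps, where the divergence is a hypothesis; see, for example, [11]. The step we have not seen elsewhere is (11), together with its use to prove that divergence.

## 5. Conclusion

We have reproved the global convergence theorem of [10] under its original assumptions and for its whole range of parameters. The proof has three features: (1) it invokes no outside convergence lemma; (2) the single inequality (11) replaces the usual growth analysis of the search directions; (3) it shows in addition that the Wolfe step sizes of an infinite run have an infinite sum.
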